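\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newcommand{\cP}{{\mathscr P}}
\newcommand{\cX}{{\mathscr X}}
\newcommand{\cY}{{\mathscr Y}}
\newcommand{\cI}{{\mathscr I}}
\newcommand{\cB}{{\mathscr B}}
\newcommand{\cC}{{\mathscr C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\db}{\bar\partial}
\newcommand{\Db}{\bar D}
\renewcommand{\Re}{\operatorname{Re}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Statistical models with two vanishing mean curvatures:
the surfaces, and the finite $\alpha$-families with $\alpha\neq 1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nagaoka proved that a model on a finite set which is an $\alpha$-family for two
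values of $\alpha$ is statistically equivalent to a probability simplex. We ask
what remains when only the traces of the two embedding curvatures vanish. For
connected two-dimensional models the answer is complete. Up to equivalence and
passage to open subsets, there are exactly three such models on finite sets: the
simplex, the $2\times2$ independence model, and the binary channel with uniform
input. Among regular models on arbitrary sample spaces there is exactly one more,
the Cauchy family. Examples on finite sets limit any extension: from dimension
three on such a model need not be locally an $\alpha$-family, and from dimension
four on there is a continuum of inequivalent ones. For $\alpha$-families on finite
sets with $\alpha\neq1$, however, we obtain a classification in every dimension.
Only simplexes occur when $\alpha\neq\pm1$, and the models occurring for
$\alpha=-1$ are generated from points by two elementary operations.
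\end{abstract}

\section{An introductory example}
\label{sec:example}

Consider the following two models on $\{0,1\}^2$, where $q_0$ and $q_1$ run over
the positive distributions on $\{0,1\}$:
\[
\cI:\ p(x_0,x_1)=q_0(x_0)\,q_1(x_1),\qquad\quad
\cB:\ p(x_0,x_1)=\tfrac12\,q_{x_0}(x_1).
\]
The independence model $\cI$ is an exponential family. The model $\cB$, an unknown
binary channel with uniform input, is a mixture family. In either model let $f_i$
be the score of the parameter of $q_i$, scaled to have variance one. Then $f_0$ and
$f_1$ are uncorrelated, and with suitable numbers $a_i$,
\[
f_i^2=1+a_if_i\ \ \text{in }\cI,\qquad\quad
f_i^2=2\cdot 1_{\{x_0=i\}}+a_if_i\ \ \text{in }\cB .
\]
Hence both models satisfy
\begin{equation}
f_0^2+f_1^2\in{\rm span}\{1,f_0,f_1\}.
\label{eq:example}
\end{equation}

The central step in Nagaoka's characterization of probability simplexes
\cite{Nagaoka} shows that, for a model which is both an exponential and a mixture
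family, the constants and the scores span an algebra. Neither $\cI$ nor $\cB$ has
this property, and \eqref{eq:example} is only its trace. Geometrically,
\eqref{eq:example} says that these two models have zero mean curvature for every
$\alpha$-connection. We shall prove that, on finite sets, the simplex is the only
other two-dimensional model of this kind.

\section{Statement of the main results}

For a finite set $\cX$, let $\cP(\cX)$ be the set of strictly positive
distributions on $\cX$, and put $\cP_d=\cP(\{0,\dots,d\})$; thus $\cP_0$ is a point.
A \emph{model} is a smooth submanifold of $\cP(\cX)$. As in \cite{Nagaoka}, two
models are \emph{statistically equivalent}, $M\simeq N$, if there are channels in
both directions which induce mutually inverse bijections between them.

Let $M$ be a model with local coordinates $\theta^1,\dots,\theta^d$. Write
$l=\log p$, let $E$ be the expectation under $p$, and let
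$g_{ij}=E[\partial_il\,\partial_jl]$ be the Fisher metric. Put
\[
V_p={\rm span}\{1,\partial_1l,\dots,\partial_dl\},
\]
and let $f^\perp$ be the component of a function $f$ orthogonal to $V_p$ in
$L^2(p)$. The embedding curvature of $M$ for the $\alpha$-connection \cite{AN} and
its trace, the mean curvature, are
\begin{equation}
H^{(\alpha)}_{ij}=\Bigl(\partial_i\partial_jl+\frac{1-\alpha}{2}\,
\partial_il\,\partial_jl\Bigr)^{\perp},\qquad
h^{(\alpha)}=\sum_{i,j}g^{ij}H^{(\alpha)}_{ij}.
\label{eq:H}
\end{equation}
The model is \emph{$\alpha$-autoparallel} if $H^{(\alpha)}\equiv0$ and
\emph{$\alpha$-minimal} if $h^{(\alpha)}\equiv0$. It is \emph{doubly minimal} if it
is $1$-minimal and $(-1)$-minimal.

For $\alpha\neq1$, an \emph{$\alpha$-family} is a model of the form
\begin{equation}
M=\Bigl\{z^r\Big/\sum_xz(x)^r\ \Big|\ z\in Z_+\Bigr\},\qquad r=\frac{2}{1-\alpha},
\label{eq:family}
\end{equation}
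where $Z$ is a linear subspace of $\bR^{\cX}$ and $Z_+\neq\emptyset$ is the set of
its strictly positive elements. The $(-1)$-families are the mixture families, and
the $1$-families are by definition the exponential families. Every $\alpha$-family
is $\alpha$-autoparallel \cite[\S2.6]{AN}. The theorem of \cite{Nagaoka} says that
$M\simeq\cP_d$ if and only if $M$ is an $\alpha$-family for two values of $\alpha$.

For curves, minimal and autoparallel mean the same. The first new case is therefore
that of surfaces. No completeness is assumed.

\begin{theorem}
\label{thm:finite}
For a connected two-dimensional model $M$ on a finite set, the following are
equivalent.
\begin{itemize}
\item[(i)] $M$ is statistically equivalent to an open subset of $\cP_2$, $\cI$ or
$\cB$.
\item[(ii)] $M$ is doubly minimal.
\item[(iii)] $M$ is $\alpha$-minimal for two distinct values of $\alpha$.
\item[(iv)] $M$ is $\alpha$-minimal for every $\alpha$.
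\end{itemize}
\end{theorem}

The definitions \eqref{eq:H} also make sense on an arbitrary sample space. By a
\emph{regular model} we mean a family of distinct positive densities $p_\theta$,
parametrized by a manifold and smooth in $\theta$ for each $x$, with two further
properties. The Fisher metric is positive definite; and for every polynomial $F$
in the partial derivatives of $l$, the functions $|F|\,p_\theta$ are dominated,
locally in $\theta$, by an integrable function. Let $\cC$ be the family of densities
\[
P_z(e)=\frac{1-|z|^2}{|e-z|^2}\qquad(|z|<1)
\]
with respect to the uniform distribution on the circle $|e|=1$. The Cayley
transform identifies $\cC$ with the Cauchy location-scale family
\cite{McCullagh}.

\begin{theorem}
\label{thm:general}
For a connected two-dimensional regular model on an arbitrary sample space, each of
(ii), (iii) and (iv) is equivalent to the following condition.
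\begin{itemize}
\item[(i$'$)] There is a sufficient statistic whose laws form an open subset of
$\cP_2$, $\cI$, $\cB$ or $\cC$.
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:finite}, doubly minimal surfaces on finite sets come from a
finite list, and each is autoparallel for some $\alpha$. Both statements fail in
higher dimensions, the second already in dimension three.

\begin{theorem}
\label{thm:examples}
For each $d\geq3$ there is a connected $d$-dimensional doubly minimal model, closed
in $\cP(\cX)$ with $|\cX|=2d(d-1)$, such that $H^{(\alpha)}\neq0$ at every point for
every $\alpha$. For $d\geq4$ there is a family of such models with $d(d-3)/2$
parameters which meets each equivalence class only finitely often.
\end{theorem}

We next keep one of Nagaoka's two hypotheses and weaken only the other. For models
$M_1,M_2$ of dimensions $d_1,d_2$ on disjoint sets, and for $0<\lambda<1$, define
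the \emph{sum} and the \emph{join} by
\[
M_1\oplus_\lambda M_2=\{\lambda p_1+(1-\lambda)p_2\mid p_i\in M_i\},\qquad
M_1*M_2=\bigcup_{0<\lambda<1}M_1\oplus_\lambda M_2 .
\]
The sum is \emph{balanced} if $d_1,d_2\geq1$ and $\lambda=d_1/(d_1+d_2)$. A
\emph{Clifford model} is a model built from copies of $\cP_0$ by joins and balanced
sums. Joins alone give the simplexes, while $\cB=\cP_1\oplus_{1/2}\cP_1$. By
induction, a Clifford model of dimension $d\geq1$ is a mixture family on at most
$2d$ points, so there are finitely many in each dimension.

\begin{theorem}
\label{thm:families}
Let $M$ be a $d$-dimensional $\alpha$-family on a finite set, where $\alpha\neq1$,
and let $\beta\neq\alpha$.
\begin{itemize}
\item[(a)] If $\alpha\neq-1$, then $M$ is $\beta$-minimal if and only if
$M\simeq\cP_d$.
\item[(b)] If $\alpha=-1$, then $M$ is $\beta$-minimal if and only if it is
statistically equivalent to a Clifford model.
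\end{itemize}
\end{theorem}

The models $\cI$ and $\cB$ show that both values $\alpha=\pm1$ have to be excluded
from (a).

\begin{remark}
Doubly autoparallel submanifolds of the simplex were also classified by Ohara and
Ishi \cite{OI}. The closest later work known to us is that of Ueno \cite{Ueno}, who
classified the submanifolds for which the trace-free parts of $H^{(\pm1)}$ vanish.
We impose the complementary condition. For doubly minimal submanifolds of general
statistical manifolds, see Furuhata \cite{Furuhata}. In statistics, $h^{(-1)}$ is
the direction of Komaki's improvement of plug-in predictive distributions
\cite{Komaki}.
\end{remark}

\begin{remark}
Under $p\mapsto\sqrt p$, $0$-minimality becomes ordinary minimality in the unit
sphere, and in that sense the models in our lists are familiar. Both $\cI$ and
$\cB$ become pieces of Clifford tori. The balanced sum becomes the minimal product
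\cite{TZ,CH}, and $\cC$ becomes the Poisson kernel embedding used in \cite{BCG}.
What is new in Theorems~\ref{thm:finite}, \ref{thm:general} and
\ref{thm:families} is that the lists are complete.
\end{remark}

\section{Some facts about minimality}
\label{sec:facts}

Let $K_p=1+\sum g^{ij}\partial_il\,\partial_jl$. This is the sum of the squares of
any orthonormal basis of $V_p$, so $E[K_p]=d+1$. By \eqref{eq:H},
\begin{equation}
h^{(\beta)}-h^{(\alpha)}=\frac{\alpha-\beta}{2}\,K_p^\perp .
\label{eq:affine}
\end{equation}
Thus (ii), (iii) and (iv) are equivalent in every dimension. Moreover, a model which
is $\alpha$-minimal for one $\alpha$ is doubly minimal if and only if
\begin{equation}
K_p\in V_p\quad\text{for all }p\in M.
\label{eq:K}
\end{equation}

Write $x\sim x'$ if $p(x)/p(x')$ is constant on $M$. The \emph{reduction} of $M$ is
the model induced on the set of classes, and $M$ is \emph{reduced} if every class is
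a singleton. A model on a finite set is recovered from its reduction by spreading
the mass of each class in fixed proportions, which is a congruent embedding in the
sense of \cite{Chentsov}. So the two are equivalent. Passing to the reduction, or to
any sufficient statistic, does not change the log-likelihood ratios or their laws,
and hence preserves $\alpha$-minimality in both directions. Equivalent models on
finite sets have the same reduction up to relabelling (see the Appendix). Therefore
$\alpha$-minimality is invariant under $\simeq$.

Now \eqref{eq:example} and \eqref{eq:K} give (i) $\Rightarrow$ (ii). To obtain
(i$'$) $\Rightarrow$ (ii), it remains to check $\cC$. With
$\partial=\partial/\partial z$ and $\db=\partial/\partial\bar z$ we have
\begin{equation}
\partial\log P_z(e)=\frac{1}{1-|z|^2}\cdot\frac{1-\bar ze}{e-z},\qquad
\db\partial\log P_z(e)=-\frac1{(1-|z|^2)^2}.
\label{eq:cauchy}
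\end{equation}
Under $P_z$ the factor $(1-\bar ze)/(e-z)$ is uniform on the circle, so $z$ is a
conformal coordinate for the Fisher metric. Both $|\partial l|^2$ and
$\db\partial l$ are independent of $e$, and hence $h^{(\alpha)}=0$ for all $\alpha$.

\section{Proof of {\rm(ii)} $\Rightarrow$ {\rm(i), (i$'$)}: five or more outcomes}
\label{sec:five}

We prove Theorems~\ref{thm:finite} and \ref{thm:general} together. Let $M$ be a
connected, regular, doubly minimal surface. Take a local conformal coordinate $z$
for the Fisher metric and put $w=\partial l$. Then
\[
E[w]=E[w^2]=0,\qquad \lambda:=E|w|^2>0 .
\]
Condition (ii) says that the real functions $\db w$ and $|w|^2$ belong to $V_p$.
Applying $\db$ to $E[w]=0$ and to $E[w^2]=0$, we see that $\db w+|w|^2/2$ has mean
$-\lambda/2$ and is orthogonal to $w$ and $\bar w$. Hence, with
$\gamma=E[w^2\bar w]/\lambda$,
\begin{equation}
\db w=-\tfrac12(\lambda+|w|^2),\qquad |w|^2=\lambda+\bar\gamma w+\gamma\bar w .
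\label{eq:basic}
\end{equation}
After one null set is deleted, these equations hold for all outcomes on a countable
dense set of parameters, and so by continuity for all parameters. The second one
says that all values of the score lie on a circle.

The first equation means that $y=\sqrt{p(x)}$ solves
$\db\partial y=-\lambda y/4$ for each $x$. By unique continuation
\cite{Aronszajn}, a solution on a connected surface which vanishes on a nonempty
open set vanishes identically. If $w(x)=w(x')$ on an open set, then $\sqrt{p(x)}$
and $\sqrt{p(x')}$ are proportional on a smaller open set, and so $x\sim x'$. Thus
\emph{finitely many inequivalent outcomes have distinct values of $w$ on a dense
open subset of $M$.}

We shall use the following notation for covariant derivatives. Fix a positive
function $\rho$ of $z$. For a quantity $f$ which has been assigned an integer weight
$k$, put
\[
Df=\rho^{-1}(\partial f-kf\,\partial\log\rho),\qquad
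\Db f=\rho^{-1}(\db f+kf\,\db\log\rho).
\]
These have weights $k+1$ and $k-1$. Weights add in products and change sign under
conjugation. The Leibniz rule holds, $\overline{Df}=\Db\bar f$, and
\begin{equation}
\Db Df-D\Db f=-2k\kappa f,\qquad\kappa:=\rho^{-2}\,\db\partial\log\rho\in\bR .
\label{eq:comm}
\end{equation}
We give weight $0$ to $p$ and weight $1$ to $w/\rho$ and $\gamma/\rho$. Note that
$\Db(w/\rho)=\db w/\rho^2$.

\begin{lemma}
\label{lem:five}
If there are five inequivalent outcomes, then $\gamma\equiv0$.
\end{lemma}

\begin{proof}
Choose $\rho=(\lambda+|\gamma|^2)^{1/2}$, the radius of the circle, and put
\[
\zeta=(w-\gamma)/\rho,\qquad a=\gamma/\rho,\qquad b=1+\Db a .
\]
Then $|\zeta|=1$ and $|a|<1$, and $a,b$ do not depend on the outcome. The first
equation of \eqref{eq:basic} gives the first formula below. The second follows from
it, since $D\zeta=-\zeta^2D\bar\zeta$:
\begin{equation}
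\Db\zeta=-b-\tfrac12(\bar a\zeta+a\zeta^{-1}),\qquad
D\zeta=\bar b\zeta^2+\tfrac12(a\zeta+\bar a\zeta^3).
\label{eq:zeta}
\end{equation}
With $U=a/2+\bar b\zeta+\bar a\zeta^2/2$, these read $\Db\zeta=-\bar U\zeta$ and
$D\zeta=U\zeta$. So \eqref{eq:comm} for $\zeta$ becomes $\kappa+\Re\Db U=0$. Here
\[
\Db U=\tfrac12(b-1)+(\Db\bar b)\zeta+\tfrac12(\Db\bar a)\zeta^2
+(\bar b+\bar a\zeta)\Db\zeta .
\]
Substituting \eqref{eq:zeta} and using
$\Re(a\bar b\zeta^{-1})=\Re(\bar ab\zeta)$, we get
\begin{equation}
\Re\Bigl[\kappa+\frac{b-1}{2}-|b|^2-\frac{|a|^2}{2}
+\Bigl(\Db\bar b-\frac{\bar a(\bar b+3b)}{2}\Bigr)\zeta
+\frac{\Db\bar a-\bar a^2}{2}\,\zeta^2\Bigr]=0 .
\label{eq:trig}
\end{equation}
A trigonometric polynomial of degree at most two with five zeros on the circle is
zero. Hence, on a dense open set and therefore everywhere,
\begin{equation}
Da=a^2,\qquad Db=\tfrac12a(b+3\bar b),\qquad 2\kappa=2|b|^2+|a|^2+1-\Re b .
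\label{eq:three}
\end{equation}

Suppose that $a\neq0$ on an open set. Apply \eqref{eq:comm} to $a$ and divide by
$a$. The result is $\frac32(b-\bar b)-2=-2\kappa$, so $b$ is real and $\kappa=1$.
Now \eqref{eq:three} gives $Db=2ab$ and
\[
|a|^2=1+b-2b^2 .
\]
Apply $D$ to this identity. The left side gives $a(|a|^2+b-1)=a(2b-2b^2)$, and the
right side gives $a(2b-8b^2)$. Therefore $b=0$ and $|a|=1$, which is a
contradiction.
\end{proof}

\begin{lemma}
\label{lem:cauchy}
If $\gamma\equiv0$, then there is a sufficient statistic whose laws form an open
subset of $\cC$. In particular, the sample space is infinite.
\end{lemma}

\begin{proof}
In the notation above, $\rho^2=\lambda$, $a=0$ and $b=1$. So \eqref{eq:trig} gives
$\kappa=1$, which means that the metric $\lambda|dz|^2$ has constant curvature $-4$.
The universal cover of $M$ therefore has a locally isometric developing map into the
unit disc with $\rho=1/(1-|z|^2)$. We use this map as the coordinate $z$, and
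arrange that $z=0$ at a base point $p_0$.

Equations \eqref{eq:zeta} become $\Db\zeta=-1$ and $D\zeta=\zeta^2$. They prescribe
the whole differential of $\zeta$, so a solution is determined by its value at the
base point. By \eqref{eq:cauchy}, the kernel $P_z(e)$ provides the solution with
initial value $\bar e$. Define $e(x)$ as the value of $\overline{w(x)}$ at the base
point. It follows that
\[
p(x)=p_0(x)\,P_z(e(x))
\]
on the whole cover, and so $e$ is sufficient. Its law $\nu$ under $p_0$ satisfies
$\int P_z\,d\nu=1$ for $z$ near $0$. Expanding in powers of $z$ and $\bar z$ shows
that all nonconstant Fourier coefficients of $\nu$ vanish. Thus $\nu$ is uniform,
and the law of $e$ under $p$ is $P_z$. Finally, the developing map has open image.
\end{proof}

\section{Proof of {\rm(ii)} $\Rightarrow$ {\rm(i), (i$'$)}: at most four outcomes}

If there are at most four classes, we discard the null ones and pass to the
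reduction. A surface needs at least three outcomes, and with three it is open in
$\cP_2$. So let $M$ be reduced with $|\cX|=4$. We work on a small open set on which
$w$ takes four distinct values.

This time choose $\rho=\sqrt\lambda$ and put $v=w/\rho$, so that $Dp=vp$. Let $n$,
of weight $0$, be a smoothly chosen real unit vector orthogonal to $V_p$. Every
function has the expansion
\[
f=E[f]+E[f\bar v]\,v+E[fv]\,\bar v+E[fn]\,n .
\]
Introduce the moments
\[
c=E[v^2\bar v],\qquad m=E[v^3],\qquad s=E[v^2n],\qquad t=E[vn^2],
\]
of weights $1,3,2,1$. By \eqref{eq:basic} we have $E[v\bar vn]=0$, and so
\begin{equation}
v\bar v=1+\bar cv+c\bar v,\qquad v^2=cv+m\bar v+sn,\qquad vn=s\bar v+tn .
\label{eq:mult}
\end{equation}
Since $v$ separates the four points, it generates the algebra $\bC^{\cX}$. Hence
$s\neq0$. From \eqref{eq:mult} we obtain the fourth moments
\begin{gather*}
E[v^2\bar v^2]=1+2|c|^2,\qquad E[v^2\bar vn]=\bar cs,\\
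E[v^3\bar v]=c^2+m\bar c,\qquad E[v^4]=2cm+s^2,\qquad E[v^3n]=s(c+t).
\end{gather*}
Evaluating the first two again, as $E[v^2\cdot\bar v^2]$ and $E[v^2\cdot\bar vn]$,
gives
\begin{equation}
|s|^2=1+|c|^2-|m|^2,\qquad \bar t=\bar c-m\bar s/s .
\label{eq:assoc}
\end{equation}

Rotating the coordinate by a constant angle multiplies a quantity of weight $k$ by
the $k$th power of a unit number. So at any given point we may arrange that $s>0$.
We then call the pair $(c,m)$ \emph{normalized}.

\begin{lemma}
\label{lem:dim}
The normalized pairs of a nonempty open subset of $M$ cannot all lie in a real
semialgebraic set of dimension at most one.
\end{lemma}

\begin{proof}
By \eqref{eq:mult} and \eqref{eq:assoc}, a normalized pair determines the matrix of
multiplication by $v$ in the basis $1,v,\bar v,n$. This matrix determines the
moments $E[v^j]$, and its eigenvalues are the four distinct values of $v$. The
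Vandermonde system $\sum_xp(x)v(x)^j=E[v^j]$, $0\leq j\leq3$, then determines $p$ up
to order. So $p$ is a finite-valued semialgebraic function of the pair, and such a
function does not raise dimension.
\end{proof}

We next differentiate the moments. Put $D'f=Df+vf/2$, so that
$D(\sqrt p\,f)=\sqrt p\,D'f$. Then $D'1=v/2$, and \eqref{eq:basic} gives
$D'\bar v=-1/2$. Differentiating the constant inner products of $1,v,\bar v,n$, we
find that
\[
D'v=Qn,\qquad D'n=-Q\bar v
\]
for some $Q$ of weight $2$ which does not depend on the outcome. Apply
\eqref{eq:comm} to $\sqrt p\,v$ and take the component along $\sqrt p\,n$. This gives
\begin{equation}
\Db Q=0,
\label{eq:hopf}
\end{equation}
which is the classical holomorphy of the Hopf differential of a minimal surface in
$S^3$ \cite{Lawson}. Now use the rule
\[
DE[f_1f_2f_3]=E[(D'f_1)f_2f_3+f_1(D'f_2)f_3+f_1f_2(D'f_3)]
-\tfrac12E[vf_1f_2f_3]
\]
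and its conjugate. Applied to $E[v\bar vn]=0$, it gives
$Q(\bar t-\bar c)=\bar cs/2$. By \eqref{eq:assoc} this means
\begin{equation}
2Q\,m\bar s=-\bar c\,s^2 .
\label{eq:Q}
\end{equation}
Applied to $c$, $m$ and $s$, it gives
\begin{equation}
\begin{aligned}
Dc&=-\tfrac12(c^2+m\bar c), &\qquad \Db c&=\bar Qs-\tfrac32-|c|^2,\\
Dm&=3Qs-cm-\tfrac12s^2, & \Db m&=-\tfrac12(c^2+m\bar c),\\
Ds&=Q(2t-c)-\tfrac12s(c+t), & \Db s&=-\bar Qm-\tfrac12\bar cs .
\end{aligned}
\label{eq:derivs}
\end{equation}

If $c$ vanished on an open set, then $\bar Qs=3/2$ there, and \eqref{eq:Q} would
give $m=0$. This contradicts Lemma~\ref{lem:dim}. After shrinking our open set we
may therefore assume $c\neq0$. By \eqref{eq:Q}, $m$ and $Q$ are then nonzero as well.

\begin{lemma}
\label{lem:pm}
At each point of this open set, $|s|=1$ and the normalized pair satisfies
$m=\pm\bar c$.
\end{lemma}

\begin{proof}
Write $[f]=2\Db f/f$, so that $[fg]=[f]+[g]$. At a point where $s>0$ we have
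$Q=-\bar cs/(2m)$ and $t=c-\bar m$. Then \eqref{eq:derivs} becomes
\begin{align*}
[c]&=-\frac{s^2}{\bar m}-\frac3c-2\bar c, &
[\bar c]&=-\bar c-\frac{c\bar m}{\bar c},\\
{}[m]&=-\bar c-\frac{c^2}{m}, &
[\bar m]&=-\frac{3cs^2}{\bar m^2}-\frac{s^2}{\bar m}-2\bar c,\\
{}[s]&=\frac{cm}{\bar m}-\bar c, &
[\bar s]&=\frac{2cm-|c|^2}{\bar m}-2\bar c+m .
\end{align*}
By \eqref{eq:hopf} and \eqref{eq:Q},
\begin{equation}
0=[\bar c]+2[s]-[m]-[\bar s]
=\frac{(|c|^2-|m|^2)(c\bar m+\bar cm)}{\bar c\,|m|^2}.
\label{eq:factor}
\end{equation}

Suppose that $|c|\neq|m|$ on an open set. Then $c\bar ms=-\bar cm\bar s$ throughout
that set, because both sides have weight $0$ and are unaffected by the normalization.
Hence
\[
[c]+[\bar m]+[s]-[\bar c]-[m]-[\bar s]=0 .
\]
At a normalized point, \eqref{eq:factor} gives $c=i\tau m$ with $\tau$ real and
$\tau\neq0,\pm1$. Put $u=m/\bar m$. After multiplication by $\bar m$, the last
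equation reads
\begin{equation}
2(s^2+|m|^2)=i\bar u\Bigl(\frac3\tau+\tau|m|^2\Bigr)
-iu\bigl(3\tau s^2+\tau|m|^2\bigr).
\label{eq:branch}
\end{equation}
Its imaginary part gives $(\tau^2s^2-1)\Re u=0$. By \eqref{eq:assoc},
\[
\tau^2s^2-1=(\tau^2-1)(1+\tau^2|m|^2)\neq0 .
\]
So $u=\pm i$, which leaves four possible arguments for $m$. Now \eqref{eq:branch}
becomes
\[
2(1+\tau^2|m|^2)=\pm\bigl(3/\tau+3\tau+\tau(3\tau^2-1)|m|^2\bigr).
\]
This is a nontrivial algebraic relation between $\tau$ and $|m|$. The normalized
pairs thus lie in a semialgebraic set of dimension at most one, contrary to
Lemma~\ref{lem:dim}.

Therefore $|c|=|m|$ everywhere, and $|s|=1$ by \eqref{eq:assoc}. At a normalized
point it follows that
\[
0=[s]+[\bar s]=3(cm-\bar c\bar m)/\bar m .
\]
So $cm$ is real, and $m=\pm\bar c$.
\end{proof}

It remains to interpret the two signs. At a normalized point write $v=\xi+i\eta$ and
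$c=c_1+ic_2$. Then $E[\xi^2]=E[\eta^2]=1/2$, and the first equation of
\eqref{eq:mult} is
\begin{equation}
\xi^2+\eta^2=1+2c_1\xi+2c_2\eta .
\label{eq:circle}
\end{equation}

If $m=-\bar c$, the imaginary part of the second equation of \eqref{eq:mult} is
$\xi\eta=c_1\eta+c_2\xi$. With \eqref{eq:circle} this gives
\[
(\xi\pm\eta)^2=1+2(c_1\pm c_2)(\xi\pm\eta).
\]
Thus $\xi+\eta$ and $\xi-\eta$ are two-valued. They are uncorrelated, hence
independent, and together they separate the points. So $p\in\cI$ for some labelling
of $\cX$.

If $m=\bar c$, then $v^2$ is real and $\xi\eta=0$. The four values of $v$ are the
four points where the circle \eqref{eq:circle} meets the axes. For the two-point set
$A=\{\eta=0\}$ we have $\xi^2=1_A+2c_1\xi$, and hence $p(A)=1/2$. So $p\in\cB$ for
some labelling of $\cX$.

There are finitely many labellings, and $\cI$ and $\cB$ are closed in $\cP(\cX)$.
Hence one fixed copy of $\cI$ or $\cB$ contains a nonempty open part of $M$. This
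copy is defined by a polynomial equation. Since $\sqrt M$ is a minimal surface in
$S^3$, it is real analytic \cite{Lawson}, and so the equation holds on all of the
connected surface $M$. Being two-dimensional, $M$ is open in the copy. Together with
Lemmas~\ref{lem:five} and \ref{lem:cauchy}, this proves Theorems~\ref{thm:finite}
and \ref{thm:general}.

\section{Proof of Theorem~\ref{thm:examples}}

Let $d\geq3$. Let $q$ be a positive distribution on the two-element subsets $S$ of
$\{1,\dots,d\}$ such that $\sum_{S\ni i}q(S)=2/d$ for every $i$. The uniform
distribution is one example. The $d$ equations are independent and imply the
normalization, so these $q$ form a relatively open convex set of dimension
$d(d-3)/2$.

Take $d$ coins with unknown biases, choose a pair according to $q$, and toss the two
coins. The resulting model $M_q$ is
\[
p_\theta(S,\omega)=q(S)\prod_{i\in S}\theta_i^{\omega_i}(1-\theta_i)^{1-\omega_i},
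\qquad\omega\in\{0,1\}^S,\quad\theta\in(0,1)^d .
\]
Each $\theta_i$ is a linear function of $p_\theta$, and some probability vanishes at
each boundary point of the cube. So $M_q$ is a closed $d$-dimensional submanifold of
$\cP(\cX)$.

Put $b_i=\theta_i(1-\theta_i)$ and $\chi_i=1_{\{i\in S\}}$. The scores
$\partial_il=\chi_i(\omega_i-\theta_i)/b_i$ are orthogonal, and
\[
g_{ii}=\frac{2}{d\,b_i},\qquad b_i(\partial_il)^2=\chi_i+(1-2\theta_i)\partial_il .
\]
Since $\partial_i^2p=0$, we have $H^{(-1)}_{ii}=0$ and hence $h^{(-1)}=0$. Since
$\sum_i\chi_i=2$,
\[
K_p=1+d+\frac d2\sum_i(1-2\theta_i)\partial_il\ \in V_p .
\]
So $M_q$ is doubly minimal by \eqref{eq:K}.

For $i\neq j$ we have $\partial_i\partial_jl=0$, while $\partial_il\,\partial_jl$ is
nonzero and orthogonal to $V_p$. Hence $H^{(\alpha)}_{ij}\neq0$ for $\alpha\neq1$.
Also $H^{(1)}_{ii}=-\chi_i^\perp/b_i\neq0$, because $\chi_i$ is nonconstant and
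orthogonal to all scores.

Finally, $M_q$ is reduced. By the Appendix, an equivalence $M_q\simeq M_{q'}$ is a
relabelling of the outcomes. It preserves the list of numbers
$\sup_\theta p_\theta(S,\omega)=q(S)$, so only finitely many $q'$ are possible for a
given $q$.

\section{Proof of Theorem~\ref{thm:families} {\rm(a)}}

Let $M$ be given by \eqref{eq:family}, and put $N=\dim Z=d+1$. At the point
$p\propto z^r$ we have $V_p=\{v/z\mid v\in Z\}$. Multiplication by $\sqrt p$ maps
$V_p$ isometrically onto the subspace $z^{r/2-1}Z$ of Euclidean $\bR^{\cX}$. Let
$\sigma_Z(z)\in[0,1]^{\cX}$ be the diagonal of the orthogonal projection onto this
subspace. Then $\sigma_Z(z)=pK_p$. By \eqref{eq:affine}, $M$ is $\beta$-minimal if
and only if
\begin{equation}
z^{1-r}\sigma_Z(z)\in Z\quad\text{for all }z\in Z_+ .
\label{eq:sigma}
\end{equation}

The model $M$ is reduced exactly when no two coordinates are proportional on $Z$,
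and in that case we call $Z$ reduced too. The reduction of an $\alpha$-family is an
$\alpha$-family, since $z(x')=kz(x)$ implies
$z(x)^r+z(x')^r=((1+k^r)^{1/r}z(x))^r$.

For $F\subset\cX$, let $Z|_F\subset\bR^F$ be the space of restrictions. Let
$Z_F\subset\bR^{\cX\setminus F}$ be the space of elements of $Z$ which vanish on
$F$. We call $F$ a \emph{zero set} of $Z$ if it is the set of zeros of a nonnegative
element of $Z$. The indicator of a point $x$ is written $\delta_x$.

\begin{lemma}
\label{lem:limit}
Let $r<2$. Let $z_0\in Z$ be nonnegative with zero set $F$, and let $v\in Z$ be
positive on $F$. As $t\downarrow0$, the vector $\sigma_Z(z_0+tv)$ tends to
$\sigma_{Z|_F}(v|_F)$ on $F$ and to $\sigma_{Z_F}(z_0)$ off $F$.
\end{lemma}

\begin{proof}
Form a basis of $Z$ from a basis of $Z_F$ and lifts of a basis of $Z|_F$. Multiply
every vector by $(z_0+tv)^{r/2-1}$, and multiply the lifts also by $t^{1-r/2}$. The
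resulting vectors converge to a basis of $v^{r/2-1}Z|_F\oplus z_0^{r/2-1}Z_F$. Hence
the orthogonal projections converge.
\end{proof}

Simplexes are $\beta$-minimal, so it suffices to prove the following: if $r\neq1$
and $Z$ is reduced and satisfies \eqref{eq:sigma}, then $Z=\bR^{\cX}$. This is
trivial for $N=1$. For $N=2$, let $f$ be a unit score. Then \eqref{eq:K} gives
$f^2\in{\rm span}\{1,f\}$, so $f$ takes two values. Since $Z$ is reduced, $f$
separates the points, and $|\cX|=2$.

Let $N\geq3$. The nonnegative elements of $Z$ form a pointed $N$-dimensional
polyhedral cone. As $Z$ is reduced, exactly one coordinate vanishes on the relative
interior of each facet.

\emph{The case $r>1$.} Let $z_0$ lie in the relative interior of a facet, with
$z_0(x)=0$. Put $z=z_0+tv$ with $v\in Z_+$, and let $t\downarrow0$. Suppose that
$\delta_x\notin Z$. Then the coordinate $x$ is a linear combination of the other
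coordinates on $Z$. The vector in \eqref{eq:sigma} stays bounded off $x$, and hence
also at $x$. Thus $\sigma_Z(z)(x)=O(t^{r-1})$. On the other hand, projecting onto
the single vector $f=z^{r/2-1}v$ shows that
\[
\sigma_Z(z)(x)\geq f(x)^2/\|f\|^2\geq C\min\{1,t^{r-2}\}
\]
for some $C>0$. These two estimates are incompatible, so $\delta_x\in Z$. The cone
has at least $N$ facets, and therefore $Z$ is spanned by vectors $\delta_x$. Since it
contains a positive vector, $Z=\bR^{\cX}$.

\emph{The case $r<1$.} We use induction on $N$. Let the coordinate $x$ define a
facet, and let $z$ tend to a relative interior point of this facet as in
Lemma~\ref{lem:limit}. The $x$-component of \eqref{eq:sigma} tends to zero, and the
lemma shows that $Z_{\{x\}}$ satisfies \eqref{eq:sigma}. Apply the induction
hypothesis to its reduction. It follows that every facet is generated by $N-1$
nonnegative vectors with disjoint supports, which span its extreme rays.

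Two adjacent facets share $N-2\geq1$ extreme rays. Let their generators be
$q_0,q_2,\dots,q_{N-1}$ and $q_1,q_2,\dots,q_{N-1}$. These $N$ vectors span $Z$, and
the support of $q_2$ is disjoint from the supports of all the others. Since $Z$ is
reduced, this support is a single point $u$. So $Z=\bR\delta_u\oplus Z_{\{u\}}$. The
second summand is reduced and is the span of a facet. By induction it equals
$\bR^{\cX\setminus\{u\}}$, which completes the proof of (a).

\section{Proof of Theorem~\ref{thm:families} {\rm(b)}}

We first determine the effect of the two operations. Both preserve the class of
mixture families.

\begin{lemma}
\label{lem:ops}
Let $M_1,M_2$ be mixture families. The join $M_1*M_2$ is doubly minimal if and only
if $M_1$ and $M_2$ are. The sum $M_1\oplus_\lambda M_2$ is doubly minimal if and only
if $M_1$ and $M_2$ are and $d_1/\lambda=d_2/(1-\lambda)$.
\end{lemma}

\begin{proof}
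Write $p=\lambda_1p_1+\lambda_2p_2$. For the join, $V_p=V_{p_1}\oplus V_{p_2}$, and
$K_p=K_{p_i}/\lambda_i$ on the $i$th sample space. For the sum, $V_p$ consists of
the pairs in $V_{p_1}\oplus V_{p_2}$ whose means under $p_1$ and $p_2$ agree. In
this case $K_p=1+(K_{p_i}-1)/\lambda_i$ on the $i$th sample space, where its mean is
$1+d_i/\lambda_i$. Now apply \eqref{eq:K}.
\end{proof}

Hence Clifford models are doubly minimal. Call a model \emph{series-parallel} if it
is built from copies of $\cP_0$ by joins and arbitrary sums. The last condition of
Lemma~\ref{lem:ops} says that either the sum is balanced or $d_1=d_2=0$. In the
second case the sum is a single distribution. By induction, a doubly minimal
series-parallel model is therefore the image of a Clifford model under a congruent
embedding.

It remains to show that a doubly minimal mixture family is series-parallel. Here
$r=1$, and we use only the following consequence of \eqref{eq:sigma}:
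\begin{equation}
\sigma_Z(z)-\sigma_Z(z')\in Z\quad\text{for all }z,z'\in Z_+ .
\label{eq:weak}
\end{equation}
The advantage of \eqref{eq:weak} is that it survives two ways of merging outcomes.
For $x\neq x'$, let $\pi$ be the map which adds these two coordinates to form a new
coordinate $\star$. Put $Z'=\pi Z$ and $\sigma'=\sigma_{Z'}(\pi z)$.

\begin{itemize}
\item[(A)] Suppose that the coordinates $x,x'$ are proportional on $Z$. Then $V_p$
is the pullback of the corresponding space for $Z'$, and $\pi\sigma_Z(z)=\sigma'$.
\item[(B)] Suppose that $\delta_x-\delta_{x'}\in Z$, so that $Z=\pi^{-1}Z'$. Then
$V_p$ is the orthogonal sum of that pullback and the line spanned by
$(\delta_x-\delta_{x'})/p$. With $\vartheta=z(x)/(z(x)+z(x'))$, this gives
\begin{equation}
\sigma_Z(z)(x)=\vartheta\,\sigma'(\star)+1-\vartheta,\qquad
\sigma_Z(z)(x')=(1-\vartheta)\,\sigma'(\star)+\vartheta,
\label{eq:split}
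\end{equation}
and $\sigma_Z(z)=\sigma'$ at the other points. Hence
$\pi\sigma_Z(z)=\sigma'+\delta_\star$.
\end{itemize}

In both cases $\pi$ maps $Z_+$ onto $Z'_+$, so $Z'$ inherits \eqref{eq:weak}. The
original model is recovered from the merged one by substituting for $\star$ a sum of
two points in case (A), or a join of two points in case (B). Such a substitution
keeps a model series-parallel. By induction on $|\cX|$, the next lemma therefore
finishes the proof.

\begin{lemma}
Let $r=1$ and $|\cX|\geq2$. If $Z$ is reduced and satisfies \eqref{eq:weak}, then
$\delta_x-\delta_{x'}\in Z$ for some $x\neq x'$.
\end{lemma}

\begin{proof}
We may assume $Z\neq\bR^{\cX}$. Since $\cX$ is the zero set of $0$, there is a zero
set $F$ which is minimal subject to $Y:=Z|_F\neq\bR^F$. Let $z_0\geq0$ in $Z$ have
zero set $F$. Apply Lemma~\ref{lem:limit} to $z_0$ and to lifts of two vectors
$y,y'\in Y_+$. The two limits agree off $F$, so \eqref{eq:weak} gives
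\begin{equation}
\sigma_Y(y)-\sigma_Y(y')\in Z,
\label{eq:lift}
\end{equation}
where the left side is extended by zero. In particular $Y$ satisfies
\eqref{eq:weak}.

Every zero set $I$ of $Y$ is a zero set of $Z$, as one sees by adding a small
multiple of a lift to $z_0$. By the minimality of $F$,
\begin{equation}
Y|_I=\bR^I\quad\text{for every zero set $I\neq F$ of $Y$}.
\label{eq:indep}
\end{equation}
Put $k=\dim Y$. Since $|F|>k\geq1$ and no two coordinates are proportional, $k\geq2$.
So the polytope $\{y\in Y\mid y\geq0,\ \sum_xy(x)=1\}$ has an edge. By
\eqref{eq:indep}, exactly $k-1-j$ coordinates vanish on a face of dimension $j$. The
endpoints $e,e'$ of an edge therefore have zero sets $J\cup\{x\}$ and $J\cup\{x'\}$
with $x\neq x'$.

By Lemma~\ref{lem:limit} applied to $Y$, the vectors $1_J+\delta_x+e$ and
$1_J+\delta_{x'}+e'$ are limits of values of $\sigma_Y$. Their difference lies in
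$Y$, and hence $\delta_x-\delta_{x'}\in Y$.

We must still lift this vector to $Z$. Note that $\delta_x\notin Y$. Otherwise
$F\setminus\{x\}$ would be a zero set, and \eqref{eq:indep} would give $Y=\bR^F$.
Consequently $\sigma_Y(y)(x)<1$ for $y\in Y_+$. Use \eqref{eq:split} with $Y$ in
place of $Z$; it shows that $\sigma'(\star)<1$. Varying $\vartheta$ with $\pi y$
fixed therefore changes $\sigma_Y(y)$ by a nonzero multiple of
$\delta_x-\delta_{x'}$. By \eqref{eq:lift}, this vector belongs to $Z$.
\end{proof}

\section{Conclusion}

In the characterization of simplexes in \cite{Nagaoka}, one of the two hypotheses
can be weakened to the vanishing of a mean curvature exactly when the value of
$\alpha$ in the other is not $\pm1$. For mixture families the exceptions are the
Clifford models other than simplexes. If both hypotheses are weakened, the
exceptions in dimension two are the independence model, the binary channel with
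uniform input and, among regular models on infinite sample spaces, the Cauchy
family. From dimension four on, no finite list exists. We have not decided whether a
finite list exists in dimension three, and Theorem~\ref{thm:families} does not treat
exponential families.

\section*{Appendix}

The following is a form of the uniqueness of minimal sufficient statistics. It is
standard, and a proof is included to keep the paper self-contained.

\begin{proposition}
If reduced models $M\subset\cP(\cX)$ and $M'\subset\cP(\cY)$ on finite sets are
statistically equivalent, then the equivalence is induced by a bijection
$\cX\to\cY$.
\end{proposition}

\begin{proof}
Let the channel $W$ induce the equivalence $\Gamma:M\to M'$, and fix $p_0\in M$.
Under the joint law $p_0(x)W(y|x)$, the ratio $\Gamma p/\Gamma p_0$ is the
conditional expectation of $p/p_0$ given $y$. Its $L^2$ norm is therefore at most
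that of $p/p_0$. The channel in the other direction gives the reverse inequality.
Equality of the norms implies that, for all $p\in M$,
\[
\frac{p(x)}{p_0(x)}=\frac{\Gamma p(y)}{\Gamma p_0(y)}
\quad\text{whenever }W(y|x)>0 .
\]
Both models are reduced, so each row and each column of $W$ has at most one nonzero
entry. Each has at least one, because $W$ is a channel and $\Gamma p_0>0$. Thus $W$
is a permutation matrix.
\end{proof}

\end{document}
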